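# A Dichotomy for Coupled Constraints in Linear Cost Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear cost networks are positive systems whose coupled input constraints admit a linear solution of the Bellman equation. We determine which other constraints can be added without losing solvability. The constraint may be any continuous, homogeneous and semialgebraic map from nonnegative signals to compact input sets, convex or not. If it is additive up to convex hulls, then the optimal cost is linear and computable in every network. Otherwise there is a fixed stable network, containing one copy of the constraint, in which it is undecidable whether two initial states have the same optimal cost. Approximating the optimal cost of stable networks within any constant factor is then NP-hard. For convex constraints that are not additive, finiteness of the optimal cost is also undecidable. If some states may have zero cost, a single link capacity suffices for this last conclusion.

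## I. Introduction

Few optimal control problems have a Bellman equation that can be solved explicitly. Rantzer [2] showed that positive systems with linear cost provide such a class. Ohlin, Tegling and Rantzer [1] extended it to routing problems, in which the inputs form disjoint groups and each group shares a budget that is linear in the state. The optimal cost is then linear and the optimal feedback is sparse. Similar results hold for norm constraints [3], for more general cones [4] and for semilinear models [5]. Link capacities fall outside these classes and have been treated by model predictive control [6]. This raises the question of where exact solvability ends, and whether some constraints give a nonlinear but still tractable optimal cost.

In this paper we answer the question for all continuous, homogeneous and semialgebraic constraints on the nonnegative orthant. We fix such a constraint and allow it to be used in the networks of [1], with any linear interconnection that preserves positivity. Only two outcomes are possible. Either the constraint is additive and the linear solution carries over, or one copy of it suffices to simulate an arbitrary computer program. The result is a dichotomy in the spirit of Schaefer's theorem for Boolean constraints [7].

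The solvable side is essentially contained in [4] and [5], so the contribution is the converse. Many control problems are known to be undecidable [8]. Examples include questions about saturated and sigmoidal recurrent networks [9], [10], stability of linear model predictive control [11], and reachability with nonconvex input sets [12]. For steering a distribution from a given initial state within a polytope, [13] records hardness for the Positivity problem. In these results the nonlinearities or constraints are chosen to suit the reduction. Here the constraint is prescribed, it is used once, and the rest of the system must be positive.

Several ingredients are borrowed. Simulation of machines by piecewise linear recursions follows the ideas of [9], and time sharing of one nonlinear element is related to threshold automata with memory [14]. That linear programs can solve certain complementarity problems and reproduce piecewise affine maps is known from [15] and [16].

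Section II sets up the problem. Section III states the results and proves the solvable side, and Section IV proves the converse. Section V treats a single link capacity, and Section VI concludes.

## II. Preliminaries

### A. Notation

Inequalities hold elementwise, and $\sigma(y)=\max\{y,0\}$ is applied elementwise. The unit vectors are $e_j$, and $\mathbf 1$ is a vector of ones. As in [1], $\min\{y,0\}$ is the smallest of zero and the elements of $y$. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum. We use the convention $0\cdot\infty=0$. The letter $C$ denotes constants that may change between formulas.

Semialgebraic sets are defined by polynomials with rational coefficients. We use the following standard facts [17]. The first-order theory of the reals is decidable. A real number defined by a first-order formula with algebraic coefficients is algebraic and can be computed. A semialgebraic function of one variable is twice continuously differentiable outside a finite set.

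### B. Problem setup

A *junction* is a map $U$ that assigns a set of inputs $U(v)\subset\mathbb R^q$ to each $v\in\mathbb R^d_+$. For a fixed junction, consider the problem

$$
\begin{aligned}
\text{Minimize}\quad&\sum_{t=0}^\infty\left[s^\top x(t)+r^\top u(t)\right]\\
\text{subject to}\quad&x(t+1)=Ax(t)+Bu(t)+\sum_{k=1}^LD_kw_k(t)\\
&u(t)\ge0,\qquad x(0)=x_0\in\mathbb R^n_+\\
&\mathbf 1^\top u_i(t)\le E_i^\top x(t),\qquad i=1,\dots,M\\
&w_k(t)\in U(F_kx(t)),\qquad k=1,\dots,L.
\end{aligned}\tag{1}
$$

Here $u$ is partitioned into groups $u_i$, with matching blocks $B_i$ and $r_i$. The case $L=0$ is the problem of [1]. The optimal value is denoted $J^*(x_0)$.

The support function of the junction is
$$h(c,v)=\max\{c^\top w: w\in U(v)\}.$$
We call $U$ *additive* if $h(c,\cdot)$ is linear for every $c$. Equivalently,
$$\operatorname{conv}U(v)=\sum_j v_j\operatorname{conv}U(e_j).$$
We call $U$ *subadditive* if $h(c,\cdot)$ is convex for every $c$.

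## III. Main result

We need one assumption on the junction and one on the system around it.

**Assumption 1.** The sets $U(v)$ are nonempty, compact and continuous in $v$ in the Hausdorff metric. Moreover, $U(\lambda v)=\lambda U(v)$ for $\lambda\ge0$, and the graph of $U$ is semialgebraic.

**Assumption 2.** The data in (1) are real algebraic, and $s,r,E_i,F_k\ge0$. From every $x\ge0$, every admissible input leads to a nonnegative state.

An instance of (1) satisfying Assumption 2 is called a *network*. It is *stable* if the state decays exponentially, uniformly over all admissible inputs.

*Remark 1.* The admissible trajectories from a given state form a compact set in the product topology. The costs over finite horizons are continuous on this set and increase with the horizon. Hence the minimum in (1) is attained, and $J^*$ is the limit of the optimal finite-horizon costs.

**Theorem 1.** *Let $U$ satisfy Assumption 1. Then the following statements are equivalent:*

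- *(i) $U$ is additive.*
- *(ii) For every network there is $p\in[0,\infty]^n$ such that $J^*(x)=p^\top x$.*
- *(iii) There is an algorithm that, given a network and rational states $x,x'$, decides whether $J^*(x)=J^*(x')$.*

*If (i) fails, the question in (iii) is undecidable already for one fixed stable network with $L=1$, $s=\mathbf 1$ and $r=0$.*

*If (i) holds, let $\phi_j(c)=h(c,e_j)$ and*
$$T(p)=s+A^\top p+\sum_i\min\{r_i+B_i^\top p,0\}E_i-\sum_kF_k^\top\phi(-D_k^\top p).$$
*For $s>0$, the function $J^*$ is then finite everywhere if and only if the convex program*
$$\text{Maximize }\ \mathbf 1^\top p\quad\text{subject to}\quad 0\le p\le T(p)\tag{2}$$
*is bounded. In that case $p$ is its maximizer, and there is an optimal linear feedback in which $u_i$ depends only on $E_i^\top x$ and $w_k$ only on $F_kx$.*

*Proof.* Assume (i). One step of value iteration maps $p^\top x$ to $T(p)^\top x$. The optimal cost over $t$ steps is therefore $p_t^\top x$, where $p_0=0$ and $p_{t+1}=T(p_t)\ge p_t$. Remark 1 gives (ii) with $p=\lim p_t$.

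Assume (ii). Consider the vectors $\tilde p\in[0,\infty]^n$ such that every $x\ge0$ has an admissible input, with successor $x^+$, satisfying
$$s^\top x+r^\top u+\tilde p^\top x^+\le\tilde p^\top x.$$
The vector $p$ is one of them, since optimal inputs exist. Summing the inequality along a trajectory shows that each of them satisfies $\tilde p\ge p$. Thus $p$ is the least such vector. For each of the finitely many patterns of infinite entries, this is a first-order condition. Hence $p$ can be computed exactly, which gives (iii).

Next assume (i) and $s>0$. The functions $\phi_j$ are convex and $F_k\ge0$, so $T$ is concave. If $\tilde p$ is feasible in (2), then
$$\tilde p^\top x\le s^\top x+r^\top u+\tilde p^\top x^+$$
for all admissible inputs. Trajectories of finite cost converge to zero, so summation gives $\tilde p\le p$. Every $p_t$ is feasible. Therefore (2) is bounded exactly when $p$ is finite, and then $p=T(p)$ is its maximizer.

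To obtain the feedback, give the whole budget $E_i^\top x$ to a smallest element of $r_i+B_i^\top p$ if that element is negative, and otherwise set $u_i=0$. Let $w_k(v)$ be the lexicographically largest minimizer of $p^\top D_kw$ over $\operatorname{conv}U(v)$. It is an extreme point, so it belongs to $U(v)$. It is linear in $v$, because lexicographic optimization commutes with sums of sets. These inputs attain the minimum in the Bellman equation, and summation shows that their cost is at most $p^\top x_0$.

It remains to construct the undecidable network when (i) fails. This is done in Section IV, and it also proves that (iii) implies (i). ∎

For a fixed stable network, $J^*$ can be approximated by truncating the horizon. The next two results, also proved in Section IV, limit what approximation can achieve in general.

**Theorem 2.** *Let $U$ satisfy Assumption 1 and suppose that it is not subadditive. This holds in particular if $U$ has a convex graph and is not additive. Then there is a fixed network with $L=1$, $s=\mathbf 1$ and $r=0$ for which it is undecidable whether a given rational state has finite optimal cost.*

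**Theorem 3.** *Let $U$ satisfy Assumption 1 and suppose that it is not additive. Then approximating $J^*(x_0)$ within any constant factor is NP-hard, even for stable networks with $L=1$ and $s>0$.*

**Example 1.** The groups in [1] are disjoint. Two overlapping groups with independent budgets give the junction
$$w\ge0,\qquad w_1+w_2\le v_1,\qquad w_2+w_3\le v_2.$$
Here $h(e_2,v)=\min\{v_1,v_2\}$, so one such overlap makes finiteness undecidable. Overlap is harmless when the budgets are suitably related. The junction
$$w\ge0,\quad w_1\le v_1+v_3,\quad w_2\le v_2+v_3,\quad w_1+w_2\le v_1+v_2+v_3$$
is the sum of a rectangle and a triangle. It is additive, and (2) becomes a linear program.

Curved constraints also occur on both sides. The junction $\|w\|_2\le v$ is additive, while $0\le w\le\sqrt{v_1v_2}$ and $|w|\le\|v\|_2$ are not. The switch $U(v)=\{(v_1,v_2),(v_2,v_1)\}$ is not additive either.

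## IV. Networks with one junction

Throughout this section, $U$ satisfies Assumption 1 and is not additive. We first extract a scalar nonlinearity from $U$ and show that a positive network can place it inside a linear system with signed states. We then make that system run a counter machine.

### A. Reduction to a signed system

Given $v^0,v^1\in\mathbb R^d_+$, $c\in\mathbb R^q$ and an affine function $\ell$, put $v(\xi)=(1-\xi)v^0+\xi v^1$ for $\xi\in[0,1]$, and define
$$\mathcal Y(\xi)=\{\ell(\xi)-c^\top w: w\in U(v(\xi))\},\qquad g(\xi)=\min\mathcal Y(\xi).$$

**Lemma 1.** *These data can be chosen algebraic so that one of the following holds.*

- *Case A ($U$ is not subadditive). We have $g\ge0$. There is an algebraic $\xi_0\in(0,1)$ with $g(\xi_0)=0$ and $g>0$ on $(\xi_0,1]$.*
- *Case B ($U$ is subadditive). The function $g$ is concave and vanishes at rational points $\xi_0$ and $\xi_1=\xi_0+\Delta$, where $0<2\Delta<\min\{\xi_0,1-\xi_0\}$. It is twice continuously differentiable near both points, and $g'(\xi_0)>0>g'(\xi_1)$.*

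*Proof.* Write $H(\xi)=h(c,v(\xi))$, so that $g=\ell-H$.

In Case A we can choose $c,v^0,v^1$ so that $H$ exceeds its chord somewhere. By continuity they can be taken rational. Let $\ell$ be the chord plus the maximal excess, and let $\xi_0$ be the largest point at which this excess is attained.

In Case B choose rational $c,v^0,v^1$ so that the convex function $H$ is not affine. There is an interior point in no neighborhood of which $H$ is affine. Take rational $\xi_0$ and $\xi_1$ close to this point and on opposite sides of it, avoiding the finitely many points of nonsmoothness. Let $\ell$ be the secant through them. Then $g$ is concave and positive between its two zeros, which gives the signs of the derivatives. ∎

Fix a positive rational bound $\bar\eta$ on the absolute values of the elements of all $\mathcal Y(\xi)$. A *signed system* has a mode $j(t)$, which evolves by a permutation of a finite set, and a state $z(t)\in[-1,1]^k$ governed by

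$$
\begin{aligned}
z(t+1)&=\Phi z(t)+\Psi\mu(t)+\psi\eta(t),&\qquad 0&\le\mu(t)\le\chi(j(t)),\\
\xi(t)&=\xi_0+f^\top z(t),&\eta(t)&\in\mathcal Y(\xi(t)).
\end{aligned}\tag{3}
$$

The inputs are $\mu$ and $\eta$, and the vectors $\chi(j)$ have entries in $\{0,1\}$. The coefficients are algebraic and satisfy
$$\|[\,\Phi\ \ \Psi\ \ \bar\eta\psi\,]\|_\infty\le1,\qquad\|f\|_1\le\min\{\xi_0,1-\xi_0\}.\tag{4}$$
This keeps $z(t)$ in the cube and $\xi(t)$ in $[0,1]$. Let $V(j,z)$ be the minimum of $\sum_t\gamma^t\eta(t)$ from the initial condition $(j,z)$. It is attained, by compactness.

**Lemma 2.** *For each signed system and each sufficiently small rational $\gamma>0$, there is a stable network with $L=1$, $s=\mathbf 1$ and $r=0$ such that*
$$J^*(x(j,z))=C+\gamma V(j,z),\qquad x(j,z)=\left(e_j,\tfrac{\mathbf 1+z}2,\tfrac{\mathbf 1-z}2,0\right).$$
*In Case A there is also a network with the same $L,s,r$ in which $J^*(x(j,z))$ is finite exactly when $V(j,z)=0$.*

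*Proof.* The network state is $x=(a,z^+,z^-,o)$, where $a$ has one element per mode. Put $m=\mathbf 1^\top a$. Introduce scalar inputs with $0\le u_i\le\sum_j\chi_i(j)a_j$. The intended correspondence with (3) is
$$a=me_j,\qquad z^\pm=m(\mathbf 1\pm z)/2,\qquad u=m\mu.$$

Call two linear expressions in $(x,u,w)$ *rails* for a signal $\zeta$ if they are nonnegative for all $x\ge0$ and all admissible inputs, and equal $m(1\pm\zeta)/2$ under this correspondence. The signals $1$, $z_i$ and $\mu_i$ have the rails $(m,0)$, $z_i^\pm$ and $(m\pm u_i)/2$. Negating a signal swaps its rails, and convex combinations of rails are rails. Hence every combination of signals with rails again has rails, provided its absolute coefficients sum to at most one.

By (4), the signal $2\xi-1$ has rails $(\alpha_1,\alpha_0)$ that depend only on $x$. Connect the junction by $Fx=\alpha_0v^0+\alpha_1v^1$ and put
$$\hat\eta=\alpha_0\ell(0)+\alpha_1\ell(1)-c^\top w.\tag{5}$$
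By homogeneity, $\hat\eta$ ranges over $(\alpha_0+\alpha_1)\mathcal Y(\alpha_1/(\alpha_0+\alpha_1))$, and it is zero if $\alpha_0=\alpha_1=0$. Identifying $\hat\eta$ with $m\eta$, we see that $(\alpha_0+\alpha_1\pm\hat\eta/\bar\eta)/2$ are rails for $\eta/\bar\eta$. By (4), each element of $z(t+1)$ then has rails.

Let the next values of $a$ and $z^\pm$ be $\gamma$ times the permuted $a$ and $\gamma$ times these rails. Let the next value of $o$ be $\gamma[\hat\eta+\kappa(\alpha_0+\alpha_1)]$, where $\kappa=0$ in Case A and $\kappa=\bar\eta$ in Case B. These dynamics preserve the orthant. For small $\gamma$ they at least halve $\mathbf 1^\top x$ in each step, so the network is stable.

Trajectories from $x(j,z)$ correspond to those of (3), with $m=\gamma^t$. Along them,
$$\mathbf 1^\top x(t)=(k+1)\gamma^t+o(t),\qquad o(t+1)=\gamma^{t+1}(\eta(t)+\kappa).$$
This proves the first claim. For the second, add $o(t)$ to the update of $o$. Since $\eta\ge0$ in Case A, the cost is then finite exactly when $\eta$ vanishes identically. ∎

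### B. A counter machine that tolerates errors

A counter machine has finitely many counters and instructions. An instruction either increments a counter and jumps, or tests a counter and branches, decrementing it if it is positive, or halts. Fix an undecidable recursively enumerable set $\mathcal S\subset\mathbb N$. By [18], there is a machine that, started with $\nu$ in its first counter and zero in the others, halts exactly when $\nu\in\mathcal S$.

**Lemma 3.** *There are a rational matrix $W$, rational vectors $b,b'$, an index $\star$ and $\varepsilon_0>0$ with the following property. Let $\nu_0,\nu_1\in\mathbb N$, and let $\pi(t)$ equal one for $t<\nu_1$ and zero afterwards. Suppose that $Y(0)=\nu_0e_1$ and*
$$X(t)=WY(t)+b+\pi(t)b',\qquad Y(t+1)=\sigma(X(t))+\epsilon(t),\tag{6}$$
*where $\sum_t\|\epsilon(t)\|_\infty\le\varepsilon_0$. Then $\|Y(t)\|_\infty\le C(1+t+\nu_0)$. If $\nu_0+\nu_1\notin\mathcal S$, then $X_\star(t)\le-1/2$ for all $t$. Otherwise $X_\star(t)\ge1/2$ for some $t$.*

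*Proof.* Let $\operatorname{sat}(y)=\sigma(y+\frac12)-\sigma(y-\frac12)$. A *bit* is the difference of two coordinates of $Y$, updated by the two terms of $\operatorname{sat}$. We use bits $R$ and $S$, a bit $I_l$ for each instruction $l$, and a bit $Z_l$ for each test. Counter $i$ has its own coordinate $Y_i$.

Each transition of the machine has an indicator. It is $S$ for the start, $I_l$ for an increment, $Z_l$ for the zero branch of a test and $I_l-Z_l$ for the other branch. Let $q_l$ be the sum of the indicators of the transitions leading to instruction $l$. Let $\hat Y_i$ be $Y_i$ plus the indicators that increment counter $i$, minus those that decrement it. If test $l$ concerns counter $i(l)$, the updates are

$$
\begin{aligned}
R&\leftarrow\operatorname{sat}(1-2\pi),&S&\leftarrow\operatorname{sat}(1-2\pi-2R),\\
I_l&\leftarrow\operatorname{sat}(2q_l-1),&Z_l&\leftarrow\operatorname{sat}(2q_l-2\hat Y_{i(l)}-1),\\
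Y_1&\leftarrow\sigma(\hat Y_1+\pi),&Y_i&\leftarrow\sigma(\hat Y_i)\quad\text{for the other counters}.
\end{aligned}
$$

One further coordinate has $X_\star=2q_{\rm halt}-1$. These updates have the form (6).

Without errors, the first $\nu_1$ steps add $\nu_1$ to the first counter. Then $S$ equals one for a single step, after which one instruction is executed per step. All arguments of $\operatorname{sat}$ are odd integers, and $X_\star=\pm1$.

With errors, suppose that all arguments of $\operatorname{sat}$ up to time $t$ are within $1/2$ of their exact values. Then each bit at time $\tau+1\le t+1$ has error at most $2\|\epsilon(\tau)\|_\infty$. Each counter enters its own update with coefficient one and enters no other counter update. Its error is therefore at most $C\varepsilon_0$. For small $\varepsilon_0$, the arguments at time $t+1$, as well as $X_\star$, are again within $1/2$ of their exact values. Induction proves the claims about $X_\star$. The growth bound holds because the exact counters change by at most one per step. ∎

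### C. Case A

In this case the junction can enforce linear equations. The recursion (6) is not linear, so we enforce it through a vanishing duality gap.

**Lemma 4.** *There are rational matrices $P,Q$ and a computable map $\nu\mapsto\zeta_\nu$, with rational values in the unit cube, such that*
$$\zeta(0)=\zeta_\nu,\qquad 0\le\zeta(t)\le\mathbf 1,\qquad P\zeta(t)+Q\zeta(t+1)=0\quad(t\ge0)\tag{7}$$
*has a solution exactly when $\nu\notin\mathcal S$.*

*Proof.* Choose a rational $\delta\in(0,\frac14]$ with $\delta\|W^\top\|_\infty\le\frac14$. The unknowns are scalar sequences $\pi,\kappa_1,\kappa_2,G$ and vector sequences $Y,\lambda,\rho$. Define $X(t)$ as in (6), and abbreviate

$$
\begin{aligned}
\bar\lambda(t)&=\mathbf 1+\delta W^\top\lambda(t+1)-\lambda(t),\\
\varphi(t)&=\mathbf 1^\top Y(t+1)-b^\top\lambda(t+1)-b'^\top\rho(t).
\end{aligned}
$$

For $t\ge0$, impose the linear constraints
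$$0\le\pi(t)\le1,\quad\kappa_1(t+1)=\kappa_1(t)-\pi(t)\ge0,\quad\kappa_2(t+1)=\kappa_2(t)-\kappa_1(t)\ge0,\tag{8a}$$
$$0\le\rho(t)\le2\pi(t)\mathbf 1,\qquad0\le\lambda(t+1)-\rho(t)\le2(1-\pi(t))\mathbf 1,\tag{8b}$$
$$Y(t+1)\ge0,\qquad Y(t+1)\ge X(t),\qquad\bar\lambda(t)\ge0,\tag{8c}$$
$$G(t)=\varphi(t)+\delta G(t+1),\qquad X_\star(t)\le0.\tag{8d}$$
Initially $\kappa_1(0)=\nu$ and $\kappa_2(0)=\nu(\nu+1)/2$, while $Y(0)$, $\lambda(0)$ and $G(0)$ are zero.

Suppose that (8) has a solution of growth $O(2^t)$. By (8a),
$$\kappa_1(t)\ge\sigma(\nu-t),\qquad\sum_t\kappa_1(t)\le\kappa_2(0)=\sum_t\sigma(\nu-t).$$
Equality must hold throughout, so $\pi$ is the sequence of Lemma 3 with $\nu_1=\nu$. Since $\pi$ is binary, (8b) gives $0\le\lambda(t+1)\le2\cdot\mathbf 1$ and $\rho(t)=\pi(t)\lambda(t+1)$. Consequently,
$$\sum_{t\ge1}\delta^{t-1}\left[\lambda(t)^\top\big(Y(t)-X(t-1)\big)+\bar\lambda(t)^\top Y(t)\right]=\sum_{t\ge0}\delta^t\varphi(t).\tag{9}$$
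Indeed, all series converge absolutely, and the terms containing $W$ cancel because $Y(0)=0$.

By (8d), the right side of (9) equals $G(0)=0$. Every product on the left is nonnegative and must therefore vanish. Since $\lambda(t)+\bar\lambda(t)\ge\frac12\mathbf 1$, each element of $Y(t)$ equals either zero or the corresponding element of $X(t-1)$. Together with (8c), this gives $Y(t)=\sigma(X(t-1))$. Lemma 3 and $X_\star\le0$ imply $\nu\notin\mathcal S$.

Conversely, let $\nu\notin\mathcal S$. Take the exact solution of (6) with $\nu_0=0$ and $\nu_1=\nu$, and define $\kappa_1,\kappa_2$ by (8a). Let $\Lambda(t)$ be diagonal, with ones where $X(t-1)>0$ and zeros elsewhere. The right side of
$$\lambda(t)=\Lambda(t)\left[\mathbf 1+\delta W^\top\lambda(t+1)\right],\qquad t\ge1,$$
is a contraction in the supremum norm on sequences with elements in $[0,2]$. Take its fixed point, and put
$$\rho(t)=\pi(t)\lambda(t+1),\qquad G(t)=\sum_{\tau\ge0}\delta^\tau\varphi(t+\tau).$$
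All constraints in (8) hold. The left side of (9) vanishes, so $G(0)=0$. All variables are bounded by $C(1+\nu)^22^t$.

Finally, we bring (8) to standard form. Represent constants by a variable that stays equal to its initial value one. Write $G$ as a difference of nonnegative variables and add slack variables. Assign $\pi(t)$, $\rho(t)$ and the slacks to time $t+1$, with initial values zero. This gives homogeneous, time-invariant equations between consecutive nonnegative vectors. Divide the vector at time $t$ by $C(1+\nu)^22^t$, for a fixed large integer $C$. The result has the form (7), with $P$ and $Q$ independent of $\nu$. Every solution of (7) gives a solution of (8) of growth $O(2^t)$. ∎

*Proof of Theorem 2, and of Theorem 1 in Case A.* Append to $[P\ Q]$ the negatives of its rows, followed by a zero row. Denote the resulting rows by $[P_i\ Q_i]$, $i=1,\dots,N$.

Consider a signed system with $N$ cyclic modes, in which all elements of $\mu(t)$ are enabled when $N$ divides $t$ and are zero otherwise. Its state stores $\mu(t-1),\dots,\mu(t-2N)$, and
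$$\xi(t)=\xi_0+\varepsilon\sum_{i=1}^N\left[P_i\mu(t-i-N)+Q_i\mu(t-i)\right].$$
For small rational $\varepsilon>0$, condition (4) holds. Let $z_\nu$ be the initial state with $\mu(-N)=\zeta_\nu$ and all other stored values zero. Writing $\zeta(\tau)=\mu((\tau-1)N)$, we have $\xi(0)=\xi_0$ and
$$\xi(\tau N+i)=\xi_0+\varepsilon\left[P_i\zeta(\tau)+Q_i\zeta(\tau+1)\right].$$

A solution of (7) gives $\xi\equiv\xi_0$ and permits $\eta\equiv0$. Conversely, $\eta\equiv0$ requires $\xi\le\xi_0$ at all times. Each row occurs with both signs, so (7) follows. Hence $V(0,z_\nu)=0$ exactly when $\nu\notin\mathcal S$. Also $V(0,0)=0$. Lemma 2 now gives both undecidability claims.

If the graph of $U$ is convex, then $h(c,\cdot)$ is concave. Such a junction is subadditive only if it is additive, which justifies the special case in Theorem 2. ∎

### D. Case B

Now $g$ is concave and may be smooth. Minimizing over an additional input creates a corner, which we use as an approximate copy of $\sigma$.

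*Proof of Theorem 1 in Case B.* Put $k_0=g'(\xi_0)$ and $k_1=g'(\xi_1)$. For $|\omega|\le\Delta$ and $\iota\in\{0,1\}$, define
$$g_\iota(\omega)=\min_{0\le\beta\le\iota}g(\xi_0+\Delta\beta+\omega).$$
By concavity the minimum is attained at an endpoint. Moreover, $g$ is positive between $\xi_0$ and $\xi_1$ and negative outside $[\xi_0,\xi_1]$. Thus
$$g_1(\omega)=g_0(\omega)\ \text{ for }\omega\le0,\qquad g_1(\omega)=g(\xi_1+\omega)<g_0(\omega)\ \text{ for }\omega>0.\tag{10}$$
Both functions are Lipschitz, since $g$ is concave and its arguments stay away from $0$ and $1$. Taylor expansion gives
$$\left|\frac{k_0\omega-g_\iota(\omega)}{k_0-k_1}-\iota\,\sigma(\omega)\right|\le C\omega^2.\tag{11}$$

*Step 1: Time sharing.* Use Lemma 3 with $\nu_0=\nu$ and $\nu_1=0$. Replace $W$, $b$ and $Y(0)$ by
$$\begin{bmatrix}0&W\\W&0\end{bmatrix},\qquad\begin{bmatrix}b\\b\end{bmatrix},\qquad\begin{bmatrix}\nu e_1\\\nu e_1\end{bmatrix}.$$
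A perturbed run of the new recursion consists of two interleaved perturbed runs of the old one. Lemma 3 therefore still applies, now with two halting indices, and $W$ has zero diagonal. Let $\bar n$ be its dimension.

Put $N=2^{\bar n+2}$ and $t_i=2^{\bar n}+2^i$ for $i=1,\dots,\bar n$. Call a time $t$ *active* if it is congruent to some $t_i$ modulo $N$. Let $\iota(t)$ be one at active times and zero otherwise. Consider the system

$$
\begin{aligned}
\omega(t)&=\frac\vartheta\varepsilon\Big[\tilde b(t)+\sum_{i\ne j}W_{ij}\,y(t-N-t_i+t_j)\Big],\\
\xi(t)&=\xi_0+\Delta\beta(t)+\omega(t),\qquad0\le\beta(t)\le\iota(t),\\
y(t)&=\varepsilon\,\frac{k_0\omega(t)-\eta(t)}{k_0-k_1},\qquad\tilde b(t+N)=\vartheta\tilde b(t).
\end{aligned}\tag{12}
$$

Its state consists of $2N$ past values of $y$, the values $\tilde b(t),\dots,\tilde b(t+N-1)$, and $\beta(t)$, which stores the input $\mu(t-1)$. Choose a small rational $\varepsilon>0$ and then a small rational $\vartheta>0$. We can arrange that the absolute coefficients of $\omega$ sum to at most $\Delta$ and that (4) holds. Then (12) is a signed system, and $|\omega|\le\Delta$ on all its trajectories.

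The initial state $z_\nu$ has $y(t_i-N)=\theta Y_i(0)$ and $\tilde b(t_i)=\theta b_i$, with all other entries zero. The rational number $\theta>0$ is chosen in Step 3.

*Step 2: The greedy trajectory is optimal.* Mark by $\circ$ the trajectory on which $\eta(t)=g_{\iota(t)}(\omega(t))$ for all $t$. On any admissible trajectory, define the excess
$$\upsilon(t)=\eta(t)-g_{\iota(t)}(\omega(t))\ge0.$$
With $\|y\|_\gamma=\sum_{t\ge0}\gamma^t|y(t)|$, the equations (12) give
$$\|\omega-\omega^\circ\|_\gamma\le\gamma\|y-y^\circ\|_\gamma,\qquad\|y-y^\circ\|_\gamma\le C\left(\|\omega-\omega^\circ\|_\gamma+\|\upsilon\|_\gamma\right).$$
For small $\gamma$, independent of $\nu$, it follows that $\|\omega-\omega^\circ\|_\gamma\le C\gamma\|\upsilon\|_\gamma$, and hence
$$\sum_t\gamma^t\left(\eta(t)-\eta^\circ(t)\right)\ge\|\upsilon\|_\gamma-C\|\omega-\omega^\circ\|_\gamma\ge\tfrac12\|\upsilon\|_\gamma.$$
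Thus $\eta^\circ$ is the unique optimal sequence. From now on we consider this trajectory and drop the mark.

*Step 3: The greedy trajectory runs the machine.* By (11), for $t\ge0$,
$$|y(t)-\varepsilon\iota(t)\sigma(\omega(t))|\le C\omega(t)^2,\qquad|y(t)|\le C|\omega(t)|.\tag{13}$$
Put $R=\theta(\nu+\|b\|_\infty)$ and $\varrho=\vartheta^{2/(3N)}$. We claim that $|y(t)|$ and $|\omega(t)|$ are at most $R\varrho^t$. The bound on $y$ holds for $t<0$. All delays in (12) are less than $5N/4$, and $|\tilde b(t)|\le R\varrho^{t-N}$. If the bound on $y$ holds before time $t$, then
$$\max\{|\omega(t)|,|y(t)|\}\le C\vartheta R\varrho^{t-5N/4}=C\vartheta^{1/6}R\varrho^t,$$
with $C$ independent of $\vartheta$, $\theta$ and $\nu$. The claim follows by induction if $\vartheta$ was chosen small enough.

Define $Y_i(\tau)=y((\tau-1)N+t_i)/(\theta\vartheta^\tau)$. At time $t=\tau N+t_l$, the term $(i,j)$ in (12) reads $y$ at time
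$$(\tau-1)N+t_l-t_i+t_j.$$
The offset $t_l-t_i+t_j$ lies in $(0,N)$. It equals some $t_{j'}$ only if $2^l+2^j=2^i+2^{j'}$. Since $i\ne j$, this forces $i=l$ and $j'=j$. The terms with $i\ne l$ therefore read inactive times, at which $y$ is zero or of second order by (13). Using $\varrho^{2N}=\vartheta^{4/3}$, we obtain

$$
\begin{aligned}
\frac{\varepsilon\,\omega(\tau N+t_l)}{\theta\vartheta^{\tau+1}}&=\big(WY(\tau)+b\big)_l+\epsilon'_l(\tau),\\
Y(\tau+1)&=\sigma\big(WY(\tau)+b\big)+\epsilon(\tau),
\end{aligned}
$$

where both errors are bounded by $C\theta(1+\nu)^2\vartheta^{\tau/3}$. Here $C$ may depend on $\vartheta$, but not on $\theta$ or $\nu$.

Take $\theta=\theta_0/(1+\nu)^2$ with a fixed small rational $\theta_0$. Then $z_\nu$ lies in the cube, $\sum_\tau\|\epsilon(\tau)\|_\infty\le\varepsilon_0$ and $\|\epsilon'(\tau)\|_\infty<1/2$. Call $\tau N+t_l$ a *halting time* if $l$ is one of the two halting indices. By Lemma 3, $\omega\le0$ at all halting times exactly when $\nu\notin\mathcal S$.

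*Step 4: Two initial conditions.* Give the signed system two cycles of $N$ modes each. The first, starting in mode $j$, enables $\beta$ at all active times. The second, starting in mode $j'$, does the same except at halting times.

Every trajectory from $(j',z_\nu)$ is also admissible from $(j,z_\nu)$. By Step 2, $V(j',z_\nu)=V(j,z_\nu)$ exactly when the greedy sequence $\eta$ remains admissible in the second cycle. This means that $g_0(\omega)=g_1(\omega)$ at all halting times. By (10) and Step 3, that is equivalent to $\nu\notin\mathcal S$. Lemma 2 completes the proof of Theorem 1. ∎

*Remark 2.* If the graph of $U$ is a finite union of rational polyhedra, the data in Lemma 1 are rational. The networks constructed in both cases then have rational entries.

### E. Approximation

*Proof of Theorem 3.* We reduce from 3SAT. Both constructions have states $\alpha_0,\alpha_1$ that feed the junction as in Lemma 2, and a state $o$ whose next value is $\hat\eta$ from (5). The state $o$ has cost $\Omega$, all other states have cost one, and $r=0$.

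In Case A we use the encoding by primes from [19]. Assign the $i$th prime to the $i$th variable, and call the variable true at time $t$ if its prime divides $t$. Let $\Pi$ be the product of these primes. Every assignment then occurs at some time $t<\Pi$.

For each of the $K$ clauses, form a ring of states whose length is the product of the primes of its variables. A unit mass travels around the ring and is multiplied by $\gamma=1-1/\Pi$ in each step. Its position determines whether the clause is violated. Let $m(t)=K\gamma^t$ be the total mass and $m'(t)$ the mass at violating positions. Set
$$\alpha_1(t+1)=m(t),\qquad\alpha_0(t+1)=u(t),\qquad0\le u(t)\le Km'(t)/\xi_0.$$
This network is stable and has polynomial size.

If the formula is unsatisfiable, then $m'(t)\ge\gamma^t$ for all $t$. The input $u=m(1-\xi_0)/\xi_0$ is then admissible and permits $o\equiv0$, so $J^*\le2K\Pi/\xi_0$. If the formula is satisfiable, then $m'(t)=0$ for some $t<\Pi$. Since $\gamma^t\ge1/4$, we get $J^*\ge\Omega Kg(1)/4$.

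In Case B, replace the endpoints $0,1$ of the segment by $\xi_0,\xi_1$. Then $\hat\eta\ge0$, and $\hat\eta=0$ is possible when $\alpha_0\alpha_1=0$. By concavity, $\hat\eta\ge c_0\min\{\alpha_0,\alpha_1\}$ for some $c_0>0$.

At time zero, each variable splits a unit mass between true and false, and each clause splits a unit mass among its three literals. Each split uses one input group, with the unused budget as the last share. Give every occurrence of a literal its own time step. At that step, delay lines deliver the clause's share for the literal to $\alpha_0$, and a copy of the variable's falsifying share to $\alpha_1$. This network is acyclic, hence stable.

A satisfying assignment permits $o\equiv0$, so $J^*$ is then polynomially bounded. If there is no such assignment, round each variable to its larger share. Some clause is violated, and one of its literals has $\alpha_0\ge1/3$ and $\alpha_1\ge1/2$. Thus $J^*\ge\Omega c_0/3$.

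In both cases, an integer $\Omega$ with polynomially many digits separates the two outcomes by any prescribed constant factor. ∎

## V. Example: one link capacity

Assumption 1 requires homogeneity, whereas a physical link usually has a constant capacity. The construction for Case A covers this situation too.

**Example 2.** Consider (1) with $L=0$ under the two assumptions of [1]. These require that negative elements of $B_i$ occur only in row $i$, and that row $i$ of $A$ is at least $-\min\{B_i,0\}E_i^\top$. Add the single constraint that one scalar input is at most one. We show that there is a fixed problem of this kind, with rational data and $s\ge0$, for which finiteness of $J^*(x_0)$ is undecidable.

Take the delay line of Section IV-C with $\xi_0=1/2$. It has $\psi=0$, so the states $(a,z^+,z^-)$ of Lemma 2 can be formed without a junction. Use $\gamma=1$ and the initial state $2x(0,z_\nu)$. Then $m\equiv2$ and $\alpha_1=2\xi$. Add a link with flow $u_o$ and let
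$$o(t+1)=o(t)+\alpha_1(t)-u_o(t),\qquad0\le u_o(t)\le\alpha_1(t),\qquad u_o(t)\le1.$$
Only the state $o$ carries a cost. It collects whatever the link fails to carry away.

The input $u_o$ has its only negative coefficient in the row of $o$, and that row of $A$ dominates its budget $\alpha_1$. Every other input $u_i$ has its only negative coefficient in its own rail $(m-u_i)/2$, and its budget is at most $m$. Since $A\ge0$, the assumptions of [1] hold after the groups are numbered by these rows.

The cost is zero if $\xi\le1/2$ can be maintained forever, and infinite otherwise. By Section IV-C, the first alternative holds exactly when $\nu\notin\mathcal S$. Without the capacity, the optimal cost from these states is zero. Thus no algorithm can decide whether this one link is large enough for a given initial state.

## VI. Conclusion

Among continuous, homogeneous and semialgebraic constraints on the nonnegative orthant, additivity marks the exact limit of the solution theory for linear cost networks. Additive constraints retain a linear optimal cost. Every other constraint in this class makes exact comparison of optimal costs undecidable and approximation NP-hard, even when it occurs only once.

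These are worst-case results, and the networks behind them are large and rely on precise delays. They show that an exact and general method for a nonadditive constraint must also restrict the interconnection. A natural next step is to determine which restrictions suffice, such as routing without diffusion.
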